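# Kernel density estimates in the particle filter under frequent resampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study kernel estimates of the filtering density when the particle filter makes $T$ steps on a fixed time interval and resamples its $n$ particles multinomially in each step. The observations are bounded functions of the signal in Gaussian noise, scaled as in continuous-time filtering, and errors are averaged over them. For any Markov signal, the error of the particles at a given frequency is bounded by means of the conditional characteristic functions of the signal. For a Brownian signal with bounded drift and $n\ge 2T$, we find the minimax order of the mean integrated squared error for $\beta$-Sobolev filtering densities, among estimates built from the final particles and their ancestry. In dimension $d\ge3$ it is $n^{-2\beta/(2\beta+d)}+(T/n)^{2\beta/(2\beta+d-2)}$, and a kernel estimate attains it. For Lipschitz coefficients and $d\ge2$, we also give the exact asymptotic error of kernel estimates. The rates extend to partial derivatives.

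## 1 Introduction

The particle filter represents the filtering distribution by a cloud of $n$ points, and a kernel estimate turns the cloud into a density. Crisan and Míguez [8] proved uniform convergence of such estimates. Coufal [5] showed that their mean integrated squared error (MISE) is $O(n^{-2\beta/(2\beta+d)})$ for $\beta$-Sobolev densities on $\mathbb R^d$, and later gave a matching lower bound [6]. These results keep the number $T$ of steps fixed, so the dependence created by resampling is absorbed in a constant.

In [5], the constant enters through the inequality
$$\mathbb E|\psi^n_T(\omega)-\psi_T(\omega)|^2\le c_T^2/n \tag{1}$$
between the empirical and the exact characteristic functions. The bound is the same at all frequencies, as if the error were white noise. We ask what the spectrum of the error really is, and how many resampling steps a kernel estimate can bear.

We consider a signal observed $T$ times on a unit time interval, with a fixed total signal-to-noise ratio. Here $c_T^2$ must in general be of order $T$. The method of [5] then gives the rate $(T/n)^{2\beta/(2\beta+d)}$ at best, as if only $n/T$ particles were available. This turns out to be far from the truth.

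There are two main results. Both concern multinomial resampling and bounded observation functions, with errors averaged over the observations.

The first describes the spectrum. For any Markov signal, $c_T^2$ in (1) can be replaced by a multiple of a sum of squared envelopes of conditional characteristic functions. In [5], an envelope of this kind serves to study the smoothness of the density; we show that it also governs the error of the particles. For a Brownian signal with bounded drift, the sum is $O(1+T/(1+|\omega|^2))$. For Lipschitz coefficients we find the exact spectrum at high frequencies, and it depends neither on the drift nor on the observation functions.

The second result is the minimax order of the MISE for Brownian signals with bounded drift, in every dimension and for all $n\ge2T$. For $d\ge3$, up to order $n^{2/(2\beta+d)}$ resampling steps leave the i.i.d. rate intact. Beyond that number, the rate is that of $n/T$ independent points in dimension $d-2$. No estimate based on the final particles does better in the worst case, even if it is given their whole genealogy.

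Errors of integrals for small time steps are treated in [7, 2], and resampling schemes for this regime are compared in [4]. Kouritzin and Sun [15] analyse a branching filter by Fourier methods in negative Sobolev norms. Without observations, the particle cloud is a Wright–Fisher population. Its clustering, the second moment computation of Section 6.1 and the special role of dimension two are classical [14, 11]. Our exponents also occur in a different problem, the estimation of an invariant density from one long trajectory of a diffusion [9, 1]. We know of no earlier result giving these rates, or their optimality, for the particle filter.

Section 2 introduces the filter and proves moment bounds. Section 3 collects what we need about kernel methods. The main results are in Section 4. Section 5 verifies the Sobolev assumption uniformly in $T$, Section 6 gives examples, and Section 7 concludes.

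## 2 Particle filter

We write $\mu f=\int f\,d\mu$ and $e_\omega(x)=e^{\mathrm i\langle\omega,x\rangle}$. The supremum norm is $\|\cdot\|_\infty$ and the norm of $L_2(\mathbb R^d)$ is $\|\cdot\|$. Positive constants $c,C$ may depend on the dimensions, on the order of a moment, and on $M,\beta,m,L,K$ introduced below. They never depend on $n$, $T$, $\omega$, the bandwidth or the particular model. The sign $\asymp$ denotes two-sided bounds with such constants.

### 2.1 Filtering problem

The signal $X_0,\dots,X_T$ is a Markov chain in $\mathbb R^d$ with initial distribution $\pi_0$. Put $P_{r,t}f(x)=\mathbb E[f(X_t)\mid X_r=x]$. The observations are
$$Y_t=T^{-1/2}H_t(X_t)+V_t,\qquad |H_t|\le M,\qquad t=1,\dots,T. \tag{2}$$
The $H_t$ are Borel functions, and the $V_t$ are independent standard normal vectors, independent of the signal. This is the usual discretization of observation in white noise, with step $1/T$.

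Let $\bar\pi_t$ and $\pi_t$ be the distributions of $X_t$ given $Y_{1:t-1}$ and $Y_{1:t}$, respectively. The density of $\pi_t$ is $p_t$, and $\psi_t(\omega)=\pi_te_\omega$.

**Definition 1.** We speak of a *diffusion model* if $X_t=\xi_{t/T}$, where
$$d\xi_s=a(s,\xi_s)\,ds+dW_s,\qquad 0\le s\le1, \tag{3}$$
$W$ is a standard Brownian motion, and $a$ is Borel with $|a|\le M$. The model is *Lipschitz* if all the functions $a(s,\cdot)$ and $H_t$ are $M$-Lipschitz.

### 2.2 Particle filter

The filter is that of [5]. It starts from an i.i.d. sample $x_0^1,\dots,x_0^n$ from $\pi_0$, with empirical measure $\pi_0^n$. Up to a factor free of $x$, the likelihood is
$$G_t(x)=\exp\big(T^{-1/2}\langle H_t(x),Y_t\rangle-|H_t(x)|^2/(2T)\big).$$
For $t=1,\dots,T$ the filter performs three operations.

1. **Sampling.** Draw $\bar x_t^i\sim P_{t-1,t}(x^i_{t-1},\cdot)$ independently. Their empirical measure is $\bar\pi^n_t$.
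2. **Weighting.** Set $\hat\pi_t^nf=\bar\pi_t^n(G_tf)/\bar\pi_t^nG_t$.
3. **Resampling.** Draw $x_t^1,\dots,x_t^n$ independently from $\hat\pi^n_t$. Their empirical measure is $\pi^n_t$.

We put $\psi^n_t(\omega)=\pi^n_te_\omega$. The local errors are
$$\eta_0=\pi^n_0-\pi_0,\qquad \zeta_t=\bar\pi^n_t-\pi^n_{t-1}P_{t-1,t},\qquad \eta_t=\pi^n_t-\hat\pi^n_t .$$
The expectation $\mathbb E$ is taken over both the particles and the observations.

### 2.3 Filtering equations

We use two standard tools, the reference measure [2] and the decomposition into local errors [12]. Under the reference measure $\tilde{\mathbb P}$, the $Y_t$ are independent standard normal vectors and the same algorithm is run on them. Write $\|\Xi\|_p=(\tilde{\mathbb E}|\Xi|^p)^{1/p}$ for a random variable $\Xi$.

We have $\tilde{\mathbb E}G_t(x)=1$. The variable $\Gamma_t=(M+|Y_t|)e^{M|Y_t|}$ has moments of all orders, and the mean value theorem gives
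$$\|G_t-1\|_\infty\le MT^{-1/2}\Gamma_t,\qquad |G_t(x)-G_t(x')|\le T^{-1/2}\Gamma_t\,|H_t(x)-H_t(x')|. \tag{4}$$

Define $Z_t=\prod_{r=1}^t\bar\pi_rG_r$, $\rho_t=Z_t\pi_t$ and $\bar\rho_t=Z_{t-1}\bar\pi_t$. Define $Z^n_t,\rho^n_t,\bar\rho^n_t$ in the same way from the empirical measures, and set $D_t=\rho^n_t-\rho_t$ and $\bar D_t=\bar\rho^n_t-\bar\rho_t$. Under $\tilde{\mathbb P}$, the measures $\bar\rho_t$ and $\bar D_t$ are independent of $Y_t$.

For real $p\notin(0,1)$ we have $\tilde{\mathbb E}G_t(x)^p\le e^{p(p-1)M^2/(2T)}$. Jensen's inequality, applied to one factor at a time, yields
$$\tilde{\mathbb E}Z_t^p\le e^{p(p-1)M^2/2},\qquad \tilde{\mathbb E}(Z^n_t)^p\le e^{p(p-1)M^2/2}. \tag{5}$$
The true law of the observations and particles has density $Z_T$ with respect to $\tilde{\mathbb P}$. Hence $\mathbb E|\Xi|^2\le C\|\Xi\|_4^2$ for any function $\Xi$ of them. By (5) and Hölder's inequality, a bound on $\|\Xi\|_p$ that holds for all $p$ survives multiplication or division by $Z_t$ or $Z_t^n$. We use these two facts without further comment.

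**Lemma 1.** *Let $f$ be a bounded complex Borel function and $f_r=P_{r,t}f$. Then*
$$\rho_tf=\pi_0f_0+\sum_{r=1}^t\bar\rho_r\big((G_r-1)f_r\big), \tag{6}$$
$$D_tf=\eta_0f_0+\sum_{r=1}^t\Big[Z^n_{r-1}\zeta_rf_r+\bar D_r\big((G_r-1)f_r\big)+Z^n_r\eta_rf_r\Big], \tag{7}$$
$$Z^n_t(\pi^n_tf-\pi_tf)=D_tf-(\pi_tf)\,D_t1. \tag{8}$$
*The random terms of (6) and (7), in the order written, are martingale differences under $\tilde{\mathbb P}$. Omitting the last term of (6) gives $\bar\rho_tf$, and omitting the last two terms of (7) gives $\bar D_tf$.*

**Proof.** The prediction and update formulas read $\bar\rho_rf_r=\rho_{r-1}f_{r-1}$ and $\rho_rf_r=\bar\rho_r(G_rf_r)$. For the particles, the definitions give
$$\bar\rho^n_rf_r=\rho^n_{r-1}f_{r-1}+Z^n_{r-1}\zeta_rf_r,\qquad \rho^n_rf_r=\bar\rho^n_r(G_rf_r)+Z^n_r\eta_rf_r.$$
Subtraction and summation over $r$ give (6) and (7). In each step, reveal first the sampled particles, then $Y_r$, and then the resampled particles. Each term is centred given what was revealed before it. Identity (8) follows from $D_t1=Z^n_t-Z_t$. $\square$

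### 2.4 Convergence results

Burkholder's inequality [3], combined with Minkowski's, states that for $p\ge2$ and martingale differences $\Delta_i$ in a Hilbert space,
$$\Big\|\sum_i\Delta_i\Big\|_p^2\le C\sum_i\|\Delta_i\|_p^2. \tag{9}$$

**Lemma 2.** *For $p\ge2$, $s\le t\le T$ and bounded Borel $f$,*
$$\|D_tf\|_p^2\le\frac Cn\sum_{r=0}^t\|P_{r,t}f\|_\infty^2, \tag{10}$$
$$\|\rho_tf\|_p^2\le C\|P_{0,t}f\|^2_\infty+\frac CT\sum_{r=1}^t\|P_{r,t}f\|_\infty^2, \tag{11}$$
$$\|Z^n_t-Z^n_s\|_p^2\le C(t-s)/T. \tag{12}$$
*Bounds (10) and (11) also hold for $\bar D_t$ and $\bar\rho_t$.*

**Proof.** Each of $\zeta_rf$ and $\eta_rf$ is an average of $n$ conditionally independent centred terms. By (9), its conditional $L_p$ norm is at most $C\|f\|_\infty/\sqrt n$.

Let $\alpha_r$ be the supremum of $\|\bar D_rf\|_p^2$ over $\|f\|_\infty\le1$. It is finite by (5). Conditioning on $Y_r$ and using (4), we get
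$$\|\bar D_r((G_r-1)f_r)\|_p^2\le C\alpha_r\|f_r\|_\infty^2/T.$$
So (7) and (9) give $\alpha_t\le CT/n+(C/T)\sum_{r<t}\alpha_r$, and $\alpha_t\le CT/n$ by Gronwall's lemma. Every term of (7) with index $r$ therefore has squared norm at most $C\|f_r\|_\infty^2/n$. A second use of (9) proves (10).

Bound (11) follows from (4), (5), (6) and (9). The same argument gives (12), since $Z^n_r-Z^n_{r-1}=\bar\rho^n_r(G_r-1)$. $\square$

In particular, (8) and (10) give the familiar bound
$$\mathbb E|\pi^n_tf-\pi_tf|^2\le C\,\frac Tn\,\|f\|_\infty^2. \tag{13}$$
The factor $T$ cannot be improved; see Section 6.1.

## 3 Kernel methods

### 3.1 Basics of kernel methods

A kernel is a real function $K\in L_1\cap L_2$ with $\int K=1$. Its Fourier transform is $K_{\mathcal F}(\omega)=\int e_\omega K$. For an integer $\beta\ge1$, we say that $K$ has order $\beta$ if $|1-K_{\mathcal F}(\omega)|\le A|\omega|^\beta$ for some $A$. This includes the kernels of order $\beta$ in [5]. The estimate with bandwidth $h\in(0,1]$ is
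$$\hat p^n_T(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-x_T^i}h\Big),$$
and its MISE is $\mathbb E\|\hat p_T^n-p_T\|^2$.

**Definition 2.** The class $\mathcal M_\beta=\mathcal M_\beta(T,L,M)$, with $L,M>0$, consists of the diffusion models for which
$$\mathbb E\int|\omega|^{2\beta}|\psi_T(\omega)|^2\,d\omega\le(2\pi)^dL^2 .$$

### 3.2 Fourier analysis

Put $\varepsilon(\omega)=\psi^n_T(\omega)-\psi_T(\omega)$ and $p_T^*=\pi_T*h^{-d}K(\cdot/h)$. By Plancherel's theorem,
$$\mathbb E\|\hat p^n_T-p_T^*\|^2=(2\pi)^{-d}\int|K_{\mathcal F}(h\omega)|^2\,\mathbb E|\varepsilon(\omega)|^2\,d\omega. \tag{14}$$
For a kernel of order $\beta$ and a model in $\mathcal M_\beta$, the same theorem gives
$$\mathbb E\|p_T^*-p_T\|^2\le A^2L^2h^{2\beta}. \tag{15}$$

The spectrum of a diffusion model will be
$$S_T(\omega)=1+\sum_{j=0}^{T-1}q^j,\qquad q=e^{-|\omega|^2/T}.$$
Comparing the sum with $\int_0^Tq^x\,dx$ and using $1-e^{-x}\ge x/(1+x)$, we get
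$$\max\Big\{2,\ 1+\frac T{1+|\omega|^2}\Big\}\le S_T(\omega)\le2+T\min\{1,|\omega|^{-2}\}. \tag{16}$$

Let $\gamma_1(h)=1$, $\gamma_2(h)=1+\log(1/h)$, and $\gamma_d(h)=h^{2-d}$ for $d\ge3$. Using (16) and splitting the integral at $|\omega|=1/h$, we obtain
$$\mathcal V:=\frac1{(2\pi)^dn}\int|K_{\mathcal F}(h\omega)|^2S_T(\omega)\,d\omega\le C\Big(\frac1{nh^d}+\frac Tn\gamma_d(h)\Big). \tag{17}$$

### 3.3 The bandwidth and the rate

For $n\ge2T$ define
$$h_d=\max\big\{n^{-1/(2\beta+d)},\ (T/n)^{1/(2\beta+d-2)}\big\},$$
$$R_d=n^{-\frac{2\beta}{2\beta+d}}+\begin{cases}T/n,&d=1,\\ (T/n)\log(n/T),&d=2,\\ (T/n)^{\frac{2\beta}{2\beta+d-2}},&d\ge3.\end{cases}$$
For $h=h_d$, substitution shows that
$$h^{2\beta}=\frac{\max\{1,Th^2\}}{nh^d}\le\frac1{nh^d}+\frac Tn\gamma_d(h)\asymp R_d. \tag{18}$$
In the case $d=2$, this uses $\log(1/h_2)\asymp\log(n/T)$.

## 4 Particle filter and kernel methods

### 4.1 Spectrum of the error

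Fix $\omega$. The function $f_t=P_{t,T}e_\omega$ is the conditional characteristic function of $X_T$ given $X_t$. Its envelope $b_t=\|f_t\|_\infty$ is nondecreasing in $t$, and $b_T=1$. Put
$$B=\sum_{t=0}^Tb_t^2,\qquad B_l=\sum_{t=0}^{T-l}b_t^2,\qquad S=1+\sum_{t=1}^T\mathbb E|f_t(X_t)|^2 .$$
These quantities depend on the signal only. The variation of the observation function over $l$ steps is measured by
$$\mu_l=\max_{l\le t\le T}\ \sup_x\ \mathbb E|H_t(X')-H_t(X'')|,$$
where $X',X''$ are independent with distribution $P_{t-l,t}(x,\cdot)$.

**Theorem 1.** *Let the signal be any Markov chain, observed according to (2).*

*(i) For all $n,T,\omega$, we have $n\,\mathbb E|\varepsilon(\omega)|^2\le CB$.*

*(ii) Let $n\ge T$ and $1\le l\le T/2$, and put $\delta=T/n+l/T+\mu_l^2+B_l/B$. Then*
$$\big|\,n\,\mathbb E|\varepsilon(\omega)|^2-S\,\big|\le C\sqrt\delta\,B,\qquad n\,\mathbb E\big|\mathbb E[\varepsilon(\omega)\mid Y_{1:T}]\big|^2\le C\delta B.$$

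**Proof.** (i) By (10), $\|D_Te_\omega\|_p^2\le CB/n$ and $\|D_T1\|_p^2\le CT/n$. Since $b_0^2\le B/T$, bound (11) gives $\|\psi_T(\omega)\|_p^2\le CB/T$. Insert these three bounds in (8).

(ii) Note that $\delta\le C$. Set $\varphi_t=(G_t-1)f_t$ and
$$U=\eta_0f_0+\sum_{t=1}^T(\zeta_tf_t+\eta_tf_t),\qquad U'=\eta_0f_0+\sum_{t=1}^T(Z^n_{t-1}\zeta_tf_t+Z^n_t\eta_tf_t).$$
By (7) and (8),
$$Z^n_T(\varepsilon-U)=\sum_{t=1}^T\bar D_t\varphi_t-\psi_T(\omega)\,D_T1+(U'-Z_T^nU). \tag{19}$$
We show that each of the three terms has squared $L_p$ norm at most $C\delta B/n$, and then compute $\mathbb E|U|^2$.

*The first two terms.* Hold $Y_t$ fixed. By (4), $\|P_{r,t}\varphi_t\|_\infty\le MT^{-1/2}\Gamma_tb_t$ for all $r\le t$. For $t\ge l$ and $Q=P_{t-l,t}(x,\cdot)$, we have
$$Q\varphi_t=(QG_t-1)\,f_{t-l}(x)+Q\big((G_t-QG_t)f_t\big).$$
Markov kernels do not increase the supremum norm, so (4) gives
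$$\|P_{r,t}\varphi_t\|_\infty\le T^{-1/2}\Gamma_t\,(Mb_{t-l}+\mu_lb_t),\qquad r\le t-l.$$

Put $\kappa_t=(l/T+\mu_l^2)b_t^2+b_{t-l}^2$ for $t\ge l$, and $\kappa_t=b_t^2$ for $t<l$. Since $l\le T/2$, we have $\sum_t\kappa_t\le2\delta B$ and $Tb_0^2\le2B_l$. Lemma 2, applied conditionally on $Y_t$, gives
$$\|\bar D_t\varphi_t\|_p^2\le C\kappa_t/n,\qquad \|\bar\rho_t\varphi_t\|_p^2\le C\kappa_t/T.$$
With (9), the first bound settles the first term of (19). With (6) and (9), the second gives $\|\psi_T(\omega)\|_p^2\le C\delta B/T$, which settles the second term.

*The third term.* Let $s=T-l$. Write $U=U_1+U_2$ and $U'=U_1'+U_2'$, where the first parts contain the indices $t\le s$. Then
$$U'-Z^n_TU=U_1'-Z^n_TU_1+(U_2'-Z^n_sU_2)+(Z^n_s-Z^n_T)U_2 .$$
By (9), the first two summands have squared norm at most $CB_l/n$. The third is a sum of martingale differences that carry the factors $Z^n_t-Z^n_s$ with $s\le t\le T$. By (9) and (12), its squared norm is at most $C(l/T)B/n$. Hölder's inequality gives the same bound for the fourth.

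We have proved
$$n\,\mathbb E|\varepsilon-U|^2\le C\delta B. \tag{20}$$
Given $Y_{1:T}$, the terms of $U$ are martingale differences. Thus $\mathbb E[U\mid Y_{1:T}]=0$, and (20) gives the second assertion of (ii).

*The variance of $U$.* Adding the conditional variances, we get $n\,\mathbb E|U|^2=I_1-I_2$, where
$$I_1=\pi_0|f_0|^2+\sum_{t=1}^T\mathbb E\Big[\pi^n_{t-1}\big(P_{t-1,t}|f_t|^2-|f_{t-1}|^2\big)+\hat\pi^n_t|f_t|^2\Big],$$
$$I_2=|\pi_0f_0|^2+\sum_{t=1}^T\mathbb E|\hat\pi^n_tf_t|^2 .$$
The measure $\hat\pi^n_t$ is the conditional mean of $\pi^n_t$. By (13), replacing the empirical measures in $I_1$ by the exact ones changes it by at most $C\sqrt{T/n}\,B$. Since $\mathbb E\pi_tf=\mathbb Ef(X_t)$, the differences then telescope, and the result is exactly $S$.

By Jensen's inequality, (13) and (11),
$$I_2\le C\frac TnB+CTb_0^2+C\sum_{r=1}^T\frac{T-r+1}T\,b_r^2\le C\delta B.$$
Hence $|n\,\mathbb E|U|^2-S|\le C\sqrt\delta B$. Together with (20), part (i) and the Cauchy–Schwarz inequality, this proves the first assertion of (ii). $\square$

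**Theorem 2.** *(i) In every diffusion model, $n\,\mathbb E|\varepsilon(\omega)|^2\le CS_T(\omega)$.*

*(ii) In a Lipschitz diffusion model, let $\omega\ne0$ and $\delta_0=T/n+1/T+1/|\omega|$. Then*
$$\big|\,n\,\mathbb E|\varepsilon(\omega)|^2-S_T(\omega)\big|\le C\sqrt{\delta_0}\,S_T(\omega),\qquad n\,\mathbb E\big|\mathbb E[\varepsilon(\omega)\mid Y_{1:T}]\big|^2\le C\delta_0S_T(\omega).$$

**Proof.** Write $\mathbb E_{s,x}$ for the expectation given $\xi_s=x$. For $s\le s'$, Itô's formula gives
$$\mathbb E_{s,x}e_\omega(\xi_{s'})=e^{-(s'-s)|\omega|^2/2}e_\omega(x)+\mathrm i\int_s^{s'}e^{-(s'-r)|\omega|^2/2}\,\mathbb E_{s,x}\big[\langle\omega,a(r,\xi_r)\rangle e_\omega(\xi_r)\big]dr. \tag{21}$$
The integral is at most $2M/|\omega|$ in modulus. Therefore
$$\big||f_{T-j}(x)|-q^{j/2}\big|\le2M/|\omega|. \tag{22}$$
Use (22) for $|\omega|\ge1$, and $B\le T+1$ otherwise. By (16), $B\le CS_T(\omega)$, so (i) follows from Theorem 1.

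For (ii) we may assume $n\ge T\ge4$ and $|\omega|\ge8$. Otherwise $\delta_0\ge1/8$, and (i) suffices. Put $\tau=1/|\omega|$ and $l=\lceil2\tau T\rceil$, so that $l\le T/2$.

Let $j\ge l$, and apply (21) with $s=1-j/T$ and $s'=1$. The first term and the part $r<1-\tau$ of the integral are $O(e^{-|\omega|/2})$. For $r\ge1-\tau$ we have $r-\tau\ge s$. Replace $a(r,\xi_r)$ by $a(r,\xi_{r-\tau})$, which differs from it by $O(\sqrt\tau)$ in the mean. Then condition on the path up to time $r-\tau$ and use (21) again. This yields
$$\big|\mathbb E_{s,x}[a(r,\xi_r)e_\omega(\xi_r)]\big|\le C\sqrt\tau+M\big(e^{-|\omega|/2}+2M/|\omega|\big)\le C|\omega|^{-1/2}.$$
Consequently,
$$b_{T-j}+q^{j/2}\le C|\omega|^{-3/2},\qquad j\ge l. \tag{23}$$

It follows that $B_l\le CT|\omega|^{-3}\le CS_T/|\omega|$. Also $\mu_l^2\le Cl/T\le C\delta_0$, because $H_t$ is Lipschitz. So $\delta B\le C\delta_0S_T$ and $\sqrt\delta B\le C\sqrt{\delta_0}S_T$. Finally, (22) and (23) give
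$$|S-S_T|\le C\sum_{j<l}\Big(\frac{q^{j/2}}{|\omega|}+\frac1{|\omega|^2}\Big)+\frac{CT}{|\omega|^3}\le\frac{CS_T}{|\omega|}.$$
Now apply Theorem 1(ii). $\square$

### 4.2 Convergence of kernel density estimates

**Theorem 3.** *Let $n\ge2T$, let $K$ have order $\beta$, and take $h=h_d$. For every model in $\mathcal M_\beta$,*
$$\mathbb E\|\hat p^n_T-p_T\|^2\le CR_d .$$

**Proof.** By (14), (15) and Theorem 2(i), the MISE is at most $C(h^{2\beta}+\mathcal V)$. Apply (17) and (18). $\square$

For $d\ge3$, let
$$\mathcal E(K)=(2\pi)^{-d}\int|K_{\mathcal F}(\omega)|^2|\omega|^{-2}\,d\omega$$
be the Newtonian energy of the kernel. It is finite, since $K_{\mathcal F}$ is bounded and square integrable.

**Theorem 4.** *Let $d\ge2$ and fix a kernel $K$. Consider Lipschitz diffusion models with a common $M$ and with $\mathbb E\|p_T\|^2<\infty$. If $T\to\infty$, $n/T\to\infty$ and $h\to0$, then*
$$\mathbb E\|\hat p^n_T-p_T\|^2=(1+o(1))\big(\mathbb E\|p_T^*-p_T\|^2+\mathcal V\big).$$
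*For $d\ge3$, moreover,*
$$\mathcal V\sim\frac{2\|K\|^2}{nh^d}\ \text{ if } Th^2\to0,\qquad \mathcal V\sim\frac{T\,\mathcal E(K)}{nh^{d-2}}\ \text{ if } Th^2\to\infty. \tag{24}$$

**Proof.** For $d\ge2$, the integral of $(1+|\omega|^2)^{-1}$ diverges. So (16) and Fatou's lemma give $n\mathcal V/T\to\infty$. For a fixed radius $\varrho$, the frequencies $|\omega|\le\varrho$ therefore contribute $O(T/n)=o(\mathcal V)$ to both (14) and $\mathcal V$. Apply Theorem 2(ii) to the other frequencies, and then let $\varrho\to\infty$. This gives
$$\mathbb E\|\hat p^n_T-p^*_T\|^2\sim\mathcal V,\qquad \mathbb E\big\|\mathbb E[\hat p^n_T\mid Y_{1:T}]-p^*_T\big\|^2=o(\mathcal V).$$
The function $p_T^*-p_T$ depends on the observations only. By the Cauchy–Schwarz inequality, the cross term in the MISE is thus $o(\mathcal V+\mathbb E\|p^*_T-p_T\|^2)$.

For $d\ge3$, (16) gives
$$\max\Big\{\frac{2\|K\|^2}{nh^d},\ \frac{T}{(2\pi)^dnh^{d-2}}\int\frac{|K_{\mathcal F}(\omega)|^2}{h^2+|\omega|^2}\,d\omega\Big\}\le\mathcal V\le\frac{2\|K\|^2}{nh^d}+\frac{T\mathcal E(K)}{nh^{d-2}},$$
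and (24) follows. $\square$

We add some comments on these theorems.

1) **The mechanism.** A resampling error made $j$ steps ago has since been smoothed by the signal, and its power at frequency $\omega$ has been multiplied by about $q^j$. Only the last $1+T/|\omega|^2$ steps or so are visible at that frequency.

2) **The gain.** Whenever $T\to\infty$ and $n/T\to\infty$, the rate $R_d$ is of smaller order than $(T/n)^{2\beta/(2\beta+d)}$. For $d\ge3$, it is of the i.i.d. order exactly when $T=O(n^{2/(2\beta+d)})$.

3) **The bandwidth must depend on $T$.** Let $d\ge3$ and $n^{(2\beta+2)/(2\beta+d)}\ll T\ll n$. The filter converges, by (13). Yet with the i.i.d. bandwidth $n^{-1/(2\beta+d)}$, the MISE in Theorem 4 tends to infinity.

4) **The constants.** Our constants $C$ grow exponentially with $M^2$, as $c_T$ does with time in [5]. The leading term $\mathcal V$ contains no such constant. It is the same for all initial distributions, drifts and observation functions.

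### 4.3 The lower bound

Call an estimate *genealogical* if it is a measurable function of the observations, of the indices drawn in all resampling steps, and of the positions of the final particles and all their ancestors. It may use $\pi_0$, the functions $H_t$ and the parameters of the class, but not the drift. Kernel estimates are genealogical, also when the bandwidth is chosen from these data.

**Theorem 5.** *Let $n\ge2T$. Every genealogical estimate $\tilde p$ satisfies*
$$\sup_{\mathcal M_\beta}\ \mathbb E\|\tilde p-p_T\|^2\ge cR_d .$$

**Proof.** We use Assouad's method [17]. As in [13], we prescribe the densities and solve for the drift. A feature of width $2^{-j}$ will be created about $4^{-j}$ time units before the end, when the final particles have few ancestors. Throughout, $H_t=0$. The observations are then pure noise, and the resampling indices are uniform and independent of the motion.

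*Step 1: the number of ancestors.* Let $N_t$ be the number of sampled particles $\bar x^i_t$ from which a final particle descends, and put $N_{T+1}=n$. Given $N_{t+1}=k$, the variable $N_t$ is the number of cells occupied by $k$ balls thrown into $n$ cells. By Bonferroni's inequality, its mean is at most
$$k-\binom k2\frac1n+\binom k3\frac1{n^2}\le k-\frac{k(k-1)}{3n}.$$
For $y_t=\mathbb EN_t-1$, Jensen's inequality gives $y_t\le y_{t+1}-y_{t+1}^2/(3n)$. Hence $1/y_t\ge1/y_{t+1}+1/(3n)$, and $y_t\le3n/(T-t+4)$. Since $n\ge T+1$,
$$\mathbb EN_t\le\frac{4n}{1+T(1-s)}\qquad\text{for }\ \frac{t-1}T\le s\le\frac tT. \tag{25}$$

*Step 2: the building blocks.* By [10], there is a compactly supported function $\vartheta$ of any prescribed finite smoothness, with $\int\vartheta=0$, such that the functions $2^{j/2}\vartheta(2^j\cdot-k)$ are orthonormal. Take it of class $C^{\beta+8}$ and put $\Psi(x)=\prod_i\vartheta(x_i)$. Then $\Psi=\partial_1\Phi$ with $\Phi$ compactly supported.

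Choose $J$ with $2^J\le1/h_d<2^{J+1}$. Let $\Lambda$ consist of the pairs $\lambda=(j,k)$ with $0\le j\le J$ and $k\in\{0,\dots,2^j-1\}^d$. The functions $\Psi_\lambda(x)=2^{jd/2}\Psi(2^jx-k)$ are orthonormal. Put $\sigma_j^2=(1+T4^{-j})/n$. The definition of $h_d$ gives
$$2^{j(\beta+d/2)}\sigma_j\le(2^jh_d)^{\beta+d/2}+(2^jh_d)^{\beta+d/2-1}.$$
Summing geometric series, and using (18) for the second bound, we obtain
$$\sum_{j\le J}2^{j(\beta+d/2)}\sigma_j\le C,\qquad \sum_{j\le J}2^{jd}\sigma_j^2\ge cR_d. \tag{26}$$

Let $\chi$ be smooth, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. With $\nabla^2$ the Laplacian, define
$$v(r,x)=\chi(r)\Big(\Phi(x)-\frac r2\nabla^2\Phi(x)\Big),\qquad w=\partial_rv+\tfrac12\nabla^2v.$$
For $r\le1/2$ we have $w=-\frac r4\nabla^2\nabla^2\Phi$. Thus $|w(r,x)|\le Cr\,\mathbf 1_{r\le1}$. Set
$$u_\lambda(s,x)=2^{jd/2}(\partial_1v)\big(4^j(1-s),\,2^jx-k\big),$$
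$$F_\lambda(s,x)=2^{j(d/2+1)}\,w\big(4^j(1-s),\,2^jx-k\big),$$
where $\partial_1=\partial/\partial x_1$. Then
$$\partial_su_\lambda=\tfrac12\nabla^2u_\lambda-\partial_1F_\lambda,\qquad u_\lambda(0,\cdot)=0,\qquad u_\lambda(1,\cdot)=\Psi_\lambda .$$
All spatial supports lie in a fixed cube, and those of one level $j$ have bounded overlap.

*Step 3: the models.* Let $u^0(s,\cdot)$ be the density of $\mathcal N(0,(s_0+s)I)$. Take $s_0$ so large that $u^0(1,\cdot)$ satisfies the Sobolev condition with $L/2$. For $\theta\in\{-1,1\}^\Lambda$ and a small constant $\alpha>0$, put
$$u^\theta=u^0+\alpha\sum_\lambda\theta_\lambda\sigma_ju_\lambda,\qquad F^\theta=\alpha\sum_\lambda\theta_\lambda\sigma_jF_\lambda,\qquad a^\theta=(F^\theta/u^\theta,0,\dots,0).$$
By (26) and $\beta\ge1$, the functions $u^\theta-u^0$ and $F^\theta$ are bounded by $C\alpha$. So are the derivatives of order $\beta$ of $(u^\theta-u^0)(1,\cdot)$. For small $\alpha$ it follows that $c\le u^\theta\le C$ on the cube, that $|a^\theta|\le M$, and that $u^\theta(1,\cdot)$ satisfies the Sobolev condition with $L$.

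Each $u^\theta(s,\cdot)$ is a probability density, and
$$\partial_su^\theta=\tfrac12\nabla^2u^\theta-\operatorname{div}(a^\theta u^\theta).$$
The drift is compactly supported and of class $C^3$, so this Fokker–Planck equation has a unique probability solution. Hence $u^\theta(s,\cdot)$ is the density of $\xi_s$ under the drift $a^\theta$ and the initial density $u^0(0,\cdot)$. The model belongs to $\mathcal M_\beta$, and
$$p_T=u^0(1,\cdot)+\alpha\sum_\lambda\theta_\lambda\sigma_j\Psi_\lambda .$$

*Step 4: the information in the data.* Let $\theta$ and $\theta'$ differ only at $\lambda=(j,k)$, and let $\mathrm{KL}$ be the Kullback–Leibler divergence between the two laws of the data.

Given the indices, the ancestors form a Markov chain indexed by a forest, with $N_t$ transitions in step $t$. Each of these starts from a point with density $u^\theta((t-1)/T,\cdot)$. The laws of the indices and of the roots do not depend on $\theta$. The chain rule, Girsanov's theorem and (25) therefore give
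$$\mathrm{KL}\le2\int_0^1\frac n{1+Tr}\int\big(|a^\theta-a^{\theta'}|^2u^\theta\big)(1-r,x)\,dx\,dr. \tag{27}$$
The bounds on $u^\theta$ and $u^{\theta'}$ give
$$|a^\theta-a^{\theta'}|^2u^\theta\le C\alpha^2\sigma_j^2\big(F_\lambda^2+(F^{\theta'})^2u_\lambda^2\big).$$

Put $g_i(r)=8^ir\,\mathbf 1_{r\le4^{-i}}$. From the bound on $w$,
$$\|F_\lambda(1-r,\cdot)\|\le Cg_j(r),\qquad \|F^{\theta'}(1-r,\cdot)\|_\infty\le C\sum_{i\le J}2^{id/2}\sigma_ig_i(r).$$
Also $\|u_\lambda(s,\cdot)\|\le C$. Since $r^2/(1+Tr)$ is increasing,
$$\int_0^1\frac{n\,g_i(r)^2}{1+Tr}\,dr\le\sigma_i^{-2}.$$
Inserting these bounds in (27) and using Minkowski's inequality, we get
$$\mathrm{KL}\le C\alpha^2\sigma_j^2\big(\sigma_j^{-2}+2^{Jd}\big)\le C\alpha^2 .$$
The last step uses $\sigma_j\le2^J\sigma_J$ and (26). Fix $\alpha$ so small that $\mathrm{KL}\le1/2$. By Pinsker's inequality, the total variation distance is then at most $1/2$.

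*Step 5: the risk.* Let $\tilde\theta_\lambda=(\alpha\sigma_j)^{-1}\int(\tilde p-u^0(1,\cdot))\Psi_\lambda$. Bessel's inequality gives
$$\|\tilde p-p_T\|^2\ge\alpha^2\sum_\lambda\sigma_j^2(\tilde\theta_\lambda-\theta_\lambda)^2 .$$
Draw $\theta$ uniformly. By Step 4, the sign of $\tilde\theta_\lambda$ differs from $\theta_\lambda$ with probability at least $1/4$. The average risk is thus at least $\frac14\alpha^2\sum_j2^{jd}\sigma_j^2$, and (26) completes the proof. $\square$

Theorems 3 and 5 identify $R_d$ as the minimax rate for genealogical estimates. The lower bound does not apply to estimates that use the discarded particles, or that evaluate the transition density as in [16].

### 4.4 Extension to partial derivatives

Let $\partial^m$ be a fixed partial derivative of total order $m\ge1$.

**Theorem 6.** *Let $n\ge2T$, let $K$ have order $\beta$ with $\partial^mK\in L_2$, and take $h=h_{d+2m}$. Then, for every genealogical estimate $\tilde p$,*
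$$\sup_{\mathcal M_{\beta+m}}\mathbb E\|\partial^m\hat p^n_T-\partial^mp_T\|^2\le CR_{d+2m},\qquad \sup_{\mathcal M_{\beta+m}}\mathbb E\|\tilde p-\partial^mp_T\|^2\ge cR_{d+2m}.$$

**Proof.** Since $d+2m\ge3$, we have
$$R_{d+2m}\asymp h^{2\beta}\asymp\frac{1+Th^2}{nh^{d+2m}}.$$

Differentiation multiplies Fourier transforms by a monomial of modulus at most $|\omega|^m$. So (15) holds for the derivatives. The transform of $\partial^mK$ is square integrable and is $O(|\omega|)$ at the origin, so it remains square integrable after division by $|\omega|$. By (16) and Theorem 2(i), the analogue of (14) is at most $C(1+Th^2)/(nh^{d+2m})$. This proves the upper bound.

For the lower bound, repeat the preceding construction with $\beta+m$ in place of $\beta$, so that $2^J\le1/h<2^{J+1}$. Keep only the level $J$, and only those $k$ whose coordinates are multiples of a fixed integer that makes the supports disjoint. At least $c2^{Jd}$ indices remain, and Steps 3 and 4 are unchanged. The functions $\partial^m\Psi_\lambda$ are orthogonal, with norms $2^{Jm}\|\partial^m\Psi\|>0$. Projecting on them in Step 5 gives a risk of at least $c2^{J(d+2m)}\sigma_J^2\ge cR_{d+2m}$. $\square$

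## 5 Sobolev character of filtering densities

Theorem 3 is useful when $L$ does not grow with $T$. The one-step criterion of [5] cannot provide this, because the Sobolev constant of the one-step envelope diverges with $T$.

That criterion also needs a smoothness assumption on the likelihood. If the prediction density is Gaussian, then $p_t$ is locally exactly as smooth as $G_t$. We therefore give a separate statement. Let $\|\cdot\|_{(\beta)}$ be the norm of the Sobolev space of functions with $\beta$ derivatives in $L_2$.

**Theorem 7.** *In a diffusion model, let $a(s,\cdot)$ have continuous derivatives up to order $\beta+1$, and $H_t$ up to order $\beta$, all bounded by $M$. If $\|p_0\|_{(\beta)}<\infty$, then*
$$\mathbb E\|p_t\|_{(\beta)}^2\le C\|p_0\|_{(\beta)}^2,\qquad 0\le t\le T.$$
*In particular, the model belongs to $\mathcal M_\beta$ with $L=C\|p_0\|_{(\beta)}$.*

**Proof.** For a fixed Brownian path, (3) is an ordinary differential equation for $\xi-W$. Its flow is a diffeomorphism. The derivatives of orders $1,\dots,\beta+1$ of the flow and of its inverse are bounded by deterministic constants. Transport of densities by the flow is therefore bounded in $\|\cdot\|_{(\beta)}$. Averaging over the path shows that the forward operators $P^*_{r,t}$ have norms at most $C$.

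By (4) and the chain rule, multiplication by $G_r-1$ has norm at most $CT^{-1/2}(1+|Y_r|)^\beta e^{M|Y_r|}$ in this space. In terms of densities, (6) reads
$$\rho_t=P^*_{0,t}p_0+\sum_{r=1}^tP^*_{r,t}\big((G_r-1)P^*_{r-1,r}\rho_{r-1}\big).$$
The summands are martingale differences in the Sobolev space. For $\alpha_t=(\tilde{\mathbb E}\|\rho_t\|_{(\beta)}^4)^{1/2}$, inequality (9) gives $\alpha_t\le C\alpha_0+(C/T)\sum_{r<t}\alpha_r$. Hence $\alpha_t\le C\alpha_0$. Finally, by (5),
$$\mathbb E\|p_t\|^2_{(\beta)}=\tilde{\mathbb E}\big[\|\rho_t\|^2_{(\beta)}/Z_t\big]\le C\alpha_t.\qquad\square$$

## 6 Examples

### 6.1 Brownian motion without observations

Let $a=0$ and $H_t=0$, and put $E_t=n\,\mathbb E|\psi^n_t(\omega)-\psi_t(\omega)|^2$. Computing the variances of one sampling step and one resampling step gives
$$E_t=\Big(1-\frac1n\Big)(qE_{t-1}+1-q)+1-q^t|\psi_0(\omega)|^2 .$$
For $|\omega|=1$ and $n\ge2T$, each step with $t\ge T/2$ contributes at least a positive constant to $E_T$. So $E_T\ge cT$, and the factor $T$ in (13) is necessary. If we drop $1/n$ and the last term, the recursion has the fixed point $1+1/(1-q)$, in agreement with Theorem 2.

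### 6.2 Other signals

Theorem 1(i) needs neither ellipticity nor a bounded drift.

For an isotropic $\alpha$-stable signal, $b_{T-j}=e^{-j|\omega|^\alpha/T}$. If $d>\alpha$, then (14) is at most $C(1+Th^\alpha)/(nh^d)$, with $C$ depending also on $\alpha$.

Next let $d=2$, with a Brownian velocity as the second coordinate and its integral as the first. With $s=j/T$,
$$b^2_{T-j}=\exp\Big(-\int_0^s(\omega_2+r\omega_1)^2dr\Big)\le e^{-c(s^3\omega_1^2+s\omega_2^2)}.$$
For the Gaussian kernel, this term contributes at most $Cn^{-1}(h^2+s^3)^{-1/2}(h^2+s)^{-1/2}$ to the bound on (14). Summation over $j$ shows that (14) is at most $C(h^{-2}+Th^{-2/3})/n$.

### 6.3 The optimal convolution kernel

In the classical asymptotic analysis, nonnegative radial kernels are compared at a fixed second moment, which determines the leading bias. Minimizing $\|K\|^2$ then gives the Epanechnikov kernel. In the setting of Theorem 4 with $d\ge3$ and $Th^2\to\infty$, formula (24) shows that $\mathcal E(K)$ must be minimized instead. The solution is *the uniform density $K_*$ on a ball*.

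This is a classical equilibrium problem, and we recall the argument. The Newtonian potential $\phi$ of $K_*$ is of class $C^1$. It equals $c_1-c_2|x|^2$ in the ball and a multiple of $|x|^{2-d}$ outside. The latter is a convex function of $|x|^2$, so $\phi\ge c_1-c_2|x|^2$ everywhere. For a nonnegative kernel $K$ with the same second moment as $K_*$, we get $\int\phi\,(K-K_*)\ge0$. Therefore
$$\mathcal E(K)-\mathcal E(K_*)=2\int\phi\,(K-K_*)+\mathcal E(K-K_*)\ge0,$$
with equality only for $K=K_*$.

## 7 Conclusion

Under frequent resampling, the error of the particle filter need not be white. Its spectrum is controlled by the conditional characteristic functions of the signal. For a Brownian signal with bounded drift, $T$ resampling steps can multiply the mean squared error of an integral by $T$. In dimension $d\ge3$, they multiply the i.i.d. order $1/(nh^d)$ of the stochastic error of a kernel estimate by only $O(1+Th^2)$. With a suitably enlarged bandwidth, the kernel estimate is rate optimal among all genealogical estimates.

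The results assume bounded observation functions, so the linear observations of the Kalman model are not covered. They are averaged over the observations; by Markov's inequality, each upper bound also holds for fixed observation histories outside a set of probability $\epsilon$, with $C/\epsilon$ in place of $C$. The exact minimax constant and the spectra of other resampling schemes remain open.
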